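# A Sharp Oscillation Threshold for Hessian-Damped Tikhonov Regularized Dynamics for Convex-Concave Bilinear Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Zhang recently used Hessian-driven damping to control the oscillations of a second-order primal-dual system with extrapolation $\theta t$. We ask how much damping is needed to stop them. Let $\gamma(t)$ be the Hessian-driven damping, $\beta(t)$ the time scaling, and $\tau=\lim\gamma(t)/(t\beta(t))$. For smooth strongly convex-strongly concave problems and a rapidly vanishing Tikhonov parameter, the threshold is $\tau=\theta$, whatever the problem data and the viscous damping. Above it, almost every trajectory approaches the saddle point along a fixed direction, at the exact rate $t^{-1/\tau}$. Below it, almost every trajectory spirals at the exact rate $t^{-1/\theta}$, with explicit frequencies in $\log t$ that do not depend on the damping. Suppression therefore always costs speed, and a constant Hessian-driven damping never achieves it. For quadratic problems below the threshold, we prove that the damping attenuates the mode of frequency $\omega$ by a factor $e^{-\kappa\omega}$, uniformly in the dimension and in the Lipschitz constants, and we find the sharp exponent.

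**Keywords** Saddle point problems · Primal-dual dynamical system · Hessian-driven damping · Tikhonov regularization · Oscillation · Exact asymptotics

## 1 Introduction

### 1.1 Problem Statement

Inertia accelerates optimization dynamics, but it also makes their trajectories swing around the solution. Hessian-driven damping is a standard remedy. Its effect is usually documented by integral estimates on gradients and by plots of the error. Neither tells whether the trajectory has stopped turning.

For the unconstrained minimization of a function $f$, Alvarez et al. [1] introduced
$$\ddot x+\alpha\dot x+\gamma\nabla^2f(x)\dot x+\nabla f(x)=0.\tag{DIN}$$
Attouch et al. [2,3] replaced $\alpha$ by $\alpha/t$ and obtained fast rates together with integrability of the gradient. Aujol et al. [4] strengthened these estimates under growth conditions. The work closest to our question is that of Castera [5]. By linearizing the autonomous system (DIN), he showed that spirals near a nondegenerate minimizer can occur only if $\alpha\gamma<1$. For problems with linear equality constraints, He et al. [9] combined Hessian-driven damping with a first-order dual equation.

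We consider the bilinear saddle point problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y).\tag{1}$$
Write
$$z=(x,y),\qquad F(z)=f(x)+g(y),\qquad J=\begin{pmatrix}0&K^*\\-K&0\end{pmatrix}.$$
He et al. [8] studied a class of systems that contains
$$\ddot z+\alpha(t)\dot z+\beta(t)\big(\nabla F(z)+J(z+\theta t\dot z)\big)=0.\tag{MPDD}$$
For $\alpha(t)=\alpha/t$ and $\beta\equiv1$, He and Fang [7] proved convergence of the trajectories and, for noncritical parameters, an $o(t^{-2})$ rate for the primal-dual gap. Wang and Peypouquet [13] added the terms $\nabla^2f(x)\dot x$ and $\nabla^2g(y)\dot y$. For strongly convex $f,g$ and $\theta=1/(\alpha-1)$, they obtained the gap rate $\mathcal O(t^{-1/\theta})$. Sun et al. [12] used Hessian-driven damping together with Tikhonov regularization.

Zhang and Zhang [14] proposed a system with general coefficients in which the whole extrapolated gradient is differentiated:
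$$\ddot z+\alpha(t)\dot z+\beta(t)G+\gamma(t)\dot G=0,\qquad G:=\nabla F(z)+\epsilon(t)z+J(z+\theta t\dot z).\tag{2}$$
Here $t\ge t_0>0$ and $\theta>0$. They obtained an $\mathcal O(1/(t^2\beta(t)))$ bound on the gap and a weighted $L^2$ bound on $G$, and they interpreted the latter as suppression of oscillations. This suggests a question that, to our knowledge, has not been asked:

*For which coefficients do the trajectories of (2) stop oscillating, and what does the Hessian-driven damping achieve when they do not?*

The answer comes from the equation $G=0$, towards which (2) relaxes. Since $G$ contains $\dot z$, this is itself a differential equation. It describes a contracted Hamiltonian flow in the time $\log t$. For $K=I$ and $\epsilon=0$ it has the form of the Hamiltonian descent of O'Donoghue and Maddison [10]. A damping that acts only through $\dot G$ cannot remove this rotation, although it can hide it behind a slower motion.

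### 1.2 Main Contributions

Let $\tau=\lim_{t\to+\infty}\gamma(t)/(t\beta(t))$.

(i) We prove global convergence and an asymptotic expansion for every trajectory of (2). Strong convexity is required only along $\ker K$ and $\ker K^*$. The identity between $\alpha,\beta,\gamma,\theta$ imposed in [14] is not needed.

(ii) Let the Hessians at the saddle point be positive definite, and let $\epsilon$ decay fast enough. We prove that almost every trajectory is non-oscillatory if $\tau>\theta$, and almost every trajectory is oscillatory if $\tau\le\theta$. For $\tau\neq\theta$ the gap is asymptotic to a positive multiple of $t^{-2/\max\{\tau,\theta\}}$. We also determine the effect of a slowly decaying $\epsilon$.

(iii) For quadratic problems below the threshold, we prove a dimension-free bound showing that the amplitudes of the remaining oscillations are exponentially small in their frequencies. The exponent is sharp, and no such bound holds for (MPDD).

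### 1.3 Paper Organization

Section 2 states the assumptions and solves a linear limit equation. Section 3 shows that this equation governs (2). Section 4 derives the threshold and applies it to the particular cases of [14]. Section 5 contains the attenuation estimate and two exactly solvable examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Assumptions and Logarithmic Time

The following assumptions hold throughout.

**(H₀)** The functions $f,g$ are convex and $\mathcal C^2$, with Lipschitz gradients and Lipschitz Hessians. Moreover $K\ne0$, problem (1) has a saddle point $z^*=(x^*,y^*)$, and for some $\mu>0$,
$$\langle\nabla^2F(z)v,v\rangle\ge\mu\|v\|^2\qquad\text{for all }z\text{ and all }v\in\ker J.$$

**(H₁)** The function $\alpha$ is continuous, and $\beta,\gamma$ are positive and $\mathcal C^1$. The functions $t\alpha$, $t\dot\beta/\beta$, $t\dot\gamma/\gamma$ and $\beta/\gamma^2$ are bounded. For some $\nu,p>0$ and $\tau,\epsilon_0\ge0$,
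$$\frac1{t\gamma(t)}=\mathcal O(t^{-\nu}),\qquad\frac{\gamma(t)}{t\beta(t)}=\tau+\mathcal O(t^{-\nu}),\qquad\epsilon(t)=\epsilon_0t^{-p}.$$

The inequality in (H₀) is vacuous if $K$ is invertible. It makes $z^*$ unique: by monotonicity, $\nabla F$ takes the same value at any two saddle points, so their difference lies in $\ker J$ and must vanish. Assumption (H₁) covers both particular cases of [14] with a power-law $\epsilon$. It also covers constant $\beta$ and $\gamma$, for which $\tau=0$.

Global solutions exist by Appendix A. "Almost every trajectory" refers to Lebesgue measure on the initial data $(z(t_0),\dot z(t_0))$.

Put $\zeta=z-z^*$ and $\chi=\epsilon z^*$. Since $\nabla F(z^*)+Jz^*=0$, the primal-dual gap is
$$\Phi(\zeta):=\mathcal L(x,y^*)-\mathcal L(x^*,y)=F(z^*+\zeta)-F(z^*)-\langle\nabla F(z^*),\zeta\rangle .$$

**Definition 2.1.** A trajectory is *non-oscillatory* if $\zeta(t)\neq0$ for large $t$ and the direction $\zeta(t)/\|\zeta(t)\|$ converges as $t\to+\infty$. Otherwise it is *oscillatory*.

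Three exponents will compete:
$$q=\frac1\theta,\qquad\rho=\frac1\tau\in(0,+\infty],\qquad p^*=\begin{cases}p,&\epsilon_0z^*\ne0,\\+\infty,&\epsilon_0z^*=0.\end{cases}$$
We set $\lambda_0=\min\{\rho,p^*\}$ and $\lambda=\min\{q,\lambda_0\}$.

A prime denotes the derivative with respect to $s=\log t$. Define
$$\delta=\frac1{t\gamma},\qquad r=\frac{t\beta}{\gamma},\qquad k=t\alpha+\frac{t\dot\gamma}{\gamma}.$$
By (H₁), $\delta=\mathcal O(e^{-\nu s})$, $r\to\rho$, and $k$, $r\delta$, $r'/r$, $\delta'/\delta$ are bounded. System (2) becomes
$$\delta\big(\zeta''+(t\alpha-1)\zeta'\big)+G'+rG=0,\tag{3}$$
$$G=\nabla\Phi(\zeta)+\epsilon\zeta+\chi+J(\zeta+\theta\zeta').\tag{4}$$
In the spirit of the first-order reformulation in [1], put $w=\delta\zeta'$ and $P=G+w$. Then (3) reads
$$P'=-rG-kw.\tag{5}$$

Let $\mathcal N=\ker J$ and $\mathcal R=\mathcal N^\perp$. The subscripts $N,R$ denote the corresponding components of vectors and blocks of matrices, and $J^{-1}$ is the inverse of $J$ on $\mathcal R$. If $\mathcal N=\{0\}$, the terms with subscript $N$ are absent. We write $H=\nabla^2F(z(t))$ and $A=\nabla^2F(z^*)=\operatorname{diag}(A_f,A_g)$. The positive constants $c,C$ may change from line to line, and $\nu>0$ may decrease.

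### 2.2 The Limit Equation

Define
$$S=A_{RR}-A_{RN}A_{NN}^{-1}A_{NR}\succeq0,\qquad T=-qJ^{-1}S,\qquad Lv=qJ^{-1}\big(v_R-A_{RN}A_{NN}^{-1}v_N\big).$$
Taking components shows that the equation $\theta JZ'+(A+J)Z=v(s)$ is equivalent to
$$Z_R'=(T-q)Z_R+Lv,\qquad Z_N=A_{NN}^{-1}(v_N-A_{NR}Z_R).\tag{6}$$

When $A\succ0$, let $\sigma_j$, $1\le j\le\operatorname{rank}K$, be the nonzero singular values of $A_g^{-1/2}KA_f^{-1/2}$. The singular value decomposition gives $A_f$-orthonormal vectors $\phi_j$ and $A_g$-orthonormal vectors $\psi_j$ with $K\phi_j=\sigma_jA_g\psi_j$ and $K^*\psi_j=\sigma_jA_f\phi_j$. The *frequencies* of the problem are
$$\omega_j=\frac1{\theta\sigma_j}.$$

**Proposition 2.1.** *The spectrum of $T$ lies on the imaginary axis. If $A\succ0$, the solutions of $\theta JQ'+AQ=0$ are the functions*
$$Q(s)=\sum_ja_j\big(\phi_j\sin(\omega_js+\vartheta_j),\ \psi_j\cos(\omega_js+\vartheta_j)\big),\qquad a_j\ge0,\ \vartheta_j\in\mathbb R.\tag{7}$$
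*They satisfy $\langle AQ,Q\rangle=\sum_ja_j^2$.*

*Proof.* If $T\xi=\kappa\xi$ with $\xi\ne0$, then $\xi^*S\xi=-\theta\kappa\,\xi^*J\xi$. If the left side is zero, then $S\xi=0$ and $\kappa=0$. Otherwise $\kappa$ is imaginary, because $\xi^*J\xi$ is.

For $Q=(Q_x,Q_y)$ the equation says $A_fQ_x=-\theta K^*Q_y'$ and $A_gQ_y=\theta KQ_x'$. Hence $Q_x=\sum x_j\phi_j$ and $Q_y=\sum y_j\psi_j$, with $x_j'=\omega_jy_j$ and $y_j'=-\omega_jx_j$. This gives (7) and the last identity. ∎

## 3 Asymptotic Analysis

System (3) is singularly perturbed. The component $\zeta_R$ moves on the time scale $s$, whereas $\zeta_N$ relaxes on a scale that tends to zero. We first separate the two motions.

### 3.1 Global Convergence

The next lemma will be applied both to a trajectory and to the difference of two trajectories.

**Lemma 3.1.** *Let $\zeta,G$ satisfy (3), and let $w=\delta\zeta'$ and $P=G+w$. Suppose that there are a function $U\ge\|G\|$, symmetric matrices $D(s)\succeq\mu I$ on $\mathcal N$, and a $\mathcal C^1$ function $B$ such that*

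*(a) $\|\zeta_R'\|\le CU$ and $\|G_N'-D\zeta_N'\|\le CU$;*

*(b) $0\le B\le C\|G_N\|^2$ and $B'\le\langle G_N,\zeta_N'\rangle+C\|G\|\big(U+e^{-\nu s}\|\zeta_N'\|\big)$.*

*Define*
$$E=\tfrac12\|P\|^2+\tfrac12\|w_N\|^2+2r\delta B.$$
*Then $\|G\|\le2\sqrt E+C\delta U$. For each $\ell\in(0,\rho)$ and all large $s$,*
$$E'\le-(2\ell+cr)E+C\delta U^2.\tag{8}$$
*If $\tau>0$, then also, for all large $s$,*
$$(\|w_N\|^2)'\le-\frac\mu\delta\|w_N\|^2+C\delta U^2.\tag{9}$$
*The constants and the starting times depend only on $\ell$, $\mu$, the coefficients, and the constants in (a) and (b).*

*Proof.* The first claim follows from $G=P-w_N-w_R$ and $\|w_R\|\le C\delta U$. From (5), (a) and (b) we get
$$
\begin{aligned}
\tfrac12(\|P\|^2)'&\le-r\|G\|^2-r\langle G_N,w_N\rangle+C\big(r\delta\|G\|U+\|w_N\|^2+U\|w_N\|+\delta U^2\big),\\
\tfrac12(\|w_N\|^2)'&\le-\frac\mu\delta\|w_N\|^2-r\langle G_N,w_N\rangle+C\big(\|w_N\|^2+U\|w_N\|\big),\\
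(2r\delta B)'&\le2r\langle G_N,w_N\rangle+C\big(r\delta\|G\|U+re^{-\nu s}\|G\|\|w_N\|\big).
\end{aligned}
$$
If $\tau>0$, then $r$ is bounded, and the second line gives (9) by Young's inequality.

In the sum of the three lines the inner products cancel. Since $r\le C/\delta$ and $\delta\to0$, Young's inequality gives, for each $\eta>0$ and large $s$,
$$E'\le-(1-\eta)r\|G\|^2-\frac\mu{2\delta}\|w_N\|^2+C\delta U^2.\tag{10}$$
Choose $\eta$ such that $(1+\eta)\ell\le(1-3\eta)r$ for large $s$. Using $\|P\|^2\le(1+\eta)\|G\|^2+C\|w\|^2$, we have, for large $s$ and small $c$,
$$
\begin{aligned}
2\ell E&\le(1-2\eta)r\|G\|^2+\frac\mu{4\delta}\|w_N\|^2+C\delta U^2,\\
crE&\le\eta r\|G\|^2+\frac\mu{4\delta}\|w_N\|^2+C\delta U^2.
\end{aligned}
$$
Adding these inequalities to (10) yields (8). ∎

**Theorem 3.1.** *Every trajectory of (2) converges to $z^*$. More precisely, for some $\nu>0$,*
$$\|\zeta\|+\|G\|\le Ce^{-\nu s},\qquad\|\zeta'\|\le C,$$
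*uniformly for initial data in a bounded set.*

*Proof.* **Step 1: the hypotheses of Lemma 3.1.** Let $U=\|G\|+\|\zeta_R\|+\|\chi\|$ and
$$\Theta(\zeta,\epsilon)=\Phi(\zeta)+\frac\epsilon2\|z^*+\zeta\|^2 .$$
By (4), $G_N$ is the gradient of $\Theta$ along $\mathcal N$. Strong convexity along $\mathcal N$ and the Lipschitz continuity of $\nabla\Phi$ give $\|\zeta_N\|\le CU$. The $\mathcal R$-component of (4) then gives $\|\zeta_R'\|\le CU$. Differentiating $G_N$ proves (a) with $D=H_{NN}+\epsilon I$.

Let $\hat\zeta$ minimize $\Theta(\cdot,\epsilon)$ on $\zeta_R+\mathcal N$, and put $B=\Theta(\zeta,\epsilon)-\Theta(\hat\zeta,\epsilon)$. Then $\|\zeta-\hat\zeta\|\le\|G_N\|/\mu$ and $0\le B\le\|G_N\|^2/(2\mu)$. By the envelope theorem,
$$B'=\langle G_N,\zeta_N'\rangle+\big\langle\nabla_\zeta\Theta(\zeta,\epsilon)-\nabla_\zeta\Theta(\hat\zeta,\epsilon),\zeta_R'\big\rangle-\frac{p\epsilon}2\big(\|z^*+\zeta\|^2-\|z^*+\hat\zeta\|^2\big).$$
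The last two terms are $\mathcal O(\|G\|U)$, so (b) holds. In particular, for large $s$,
$$U\le C\big(\sqrt E+\|\zeta_R\|+\|\chi\|\big).\tag{11}$$

**Step 2: the slow component.** For $u\in\mathcal R$ let $\Psi(u)=\min_{v\in\mathcal N}\Phi(u+v)$. This function is convex and $\mathcal C^1$, and
$$0\le\Psi(u)\le\langle\nabla\Psi(u),u\rangle,\qquad\|\nabla\Psi(u)\|^2\le C\Psi(u),\qquad\Psi(u)\le C\|u\|^2.$$
The minimizer $v$ for $u=\zeta_R$ is within $(\|G\|+\epsilon\|z\|)/\mu$ of $\zeta_N$. Hence (4) gives
$$\theta\zeta_R'=-\zeta_R-J^{-1}\nabla\Psi(\zeta_R)+\mathcal O(\|G\|+\epsilon\|z\|).$$
As in [10], the skew term does not change $\Psi$. For $V=\Psi(\zeta_R)+\frac\eta2\|\zeta_R\|^2$ we therefore have
$$\theta V'\le-\Psi-\eta\|\zeta_R\|^2+C\eta\|\zeta_R\|\sqrt\Psi+C\|\zeta_R\|\big(\|G\|+\epsilon\|z\|\big).$$
Fix a small $\eta>0$, and note that $\|G\|+\epsilon\|z\|\le2\sqrt E+\|\chi\|+C(\delta+\epsilon)U$. With (8) and (11), this gives, for large $s$,
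$$V'\le-cV+C(E+\|\chi\|^2),\qquad E'\le-cE+C\delta(V+\|\chi\|^2).$$
Also $\chi'=-p\chi$. So, for a large constant $\Lambda$, the function $V+\Lambda(E+\|\chi\|^2)$ decays exponentially after a time independent of the trajectory. By (11), $\|\zeta\|+U\le Ce^{-\nu s}$.

**Step 3: the velocity.** We claim that $r\|G\|$ is bounded. This is clear if $\tau>0$. If $\tau=0$, then $r\to+\infty$, and (8) gives $(r^2E)'\le-r(c\,r^2E-C)$ for large $s$. Thus $r^2E$ is bounded, and so is $r\|G\|\le2r\sqrt E+Cr\delta U$.

The $\mathcal N$-component of (3) is
$$\delta\zeta_N''+\tilde D\zeta_N'=-rG_N-\chi_N'-H_{NR}\zeta_R'-\epsilon'\zeta_N,\qquad\tilde D=H_{NN}+\big(\epsilon+\delta(t\alpha-1)\big)I.\tag{12}$$
The right side is bounded, and $\tilde D\succeq\frac\mu2I$ for large $s$. So $\|\zeta_N'\|$ decreases whenever it exceeds a fixed constant. All these bounds are uniform for bounded initial data, and Theorem 3.1 follows. ∎

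### 3.2 The Leading Term

For $\tau>0$, define the slow variable $X$ and a linear map $M$ by
$$X=(\zeta_R,P,\chi),\qquad MX=\big((T-q)\zeta_R+L(P-\chi),\ -\rho P,\ -p\chi\big).$$
They live on $\mathcal R\times\mathbb R^{n+m}\times\operatorname{span}\{\epsilon_0z^*\}$. For $\tau=0$, delete $P$ from both definitions.

The map $M$ is block triangular. By Proposition 2.1, the largest real part of its eigenvalues is $-\lambda$. Let $\Pi$ be the spectral projection for the eigenvalues with this real part, and let
$$\mathcal V=\{X\in\operatorname{Ran}\Pi:\chi=0\}.$$
We write $\approx$ for equality up to $\mathcal O(e^{-(\lambda+\nu)s})$ with some $\nu>0$.

**Theorem 3.2.** *For every trajectory there is $X_\infty=(u_\infty,P_\infty,\chi_\infty)\in\operatorname{Ran}\Pi$ such that $X(s)\approx e^{Ms}X_\infty$. Put $v=P_\infty-\chi_\infty$, with $P_\infty=0$ if $\tau=0$, and let $Z$ solve*
$$\theta JZ'+(A+J)Z=e^{-\lambda s}v,\qquad Z_R(0)=u_\infty.\tag{13}$$
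*Then the following statements hold.*

**(i) (Expansion)** *$\zeta\approx Z$. If $\tau>0$, then also $\zeta'\approx Z'$.*

**(ii) (Genericity)** *Let $\varphi$ be a linear functional on $\operatorname{Ran}\Pi$ that is not identically zero on $\mathcal V$. Then $\varphi(X_\infty)\ne0$ for almost every trajectory.*

*Proof.* **Step 1: reduction to the slow variable.** Let $U$ and $E$ be as in the proof of Theorem 3.1. By that theorem and (4),
$$\theta J\zeta'+(A+J)\zeta=G-\chi+\mathcal O(e^{-\nu s}U).\tag{14}$$

If $\tau>0$, put $h=\|w_N\|$. Then $G=P+\mathcal O(h+\delta U)$, and (5) gives $P'=-\rho P+\mathcal O(h+e^{-\nu s}U)$. If $\tau=0$, put $h=\sqrt E$. Then $G=\mathcal O(h+\delta U)$. In both cases $U\le C(\|X\|+h)$ for large $s$.

Apply (6) to (14). Use (9) if $\tau>0$, and (8) with $\ell=\lambda+2$ if $\tau=0$. For large $s$ we obtain
$$\|X'-MX\|\le C_0\big(h+e^{-\nu s}\|X\|\big),\qquad(h^2)'\le-2(\lambda+1)h^2+C_0e^{-2\nu s}\|X\|^2.\tag{15}$$
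By Lemma B.1, the limit $X_\infty=\lim e^{-Ms}\Pi X(s)$ exists, $X\approx e^{Ms}X_\infty$, and $h\approx0$.

We have $P_\infty=0$ unless $\rho=\lambda$, and $\chi_\infty=0$ unless $p^*=\lambda$. So the first component of $e^{Ms}X_\infty$ is $Z_R$, and $G-\chi\approx e^{-\lambda s}v$. Moreover $e^{\lambda s}U$ grows at most polynomially in $s$. Now (14) and (6) give $\zeta\approx Z$ and $\zeta_R'\approx Z_R'$.

**Step 2: the derivative of $\zeta_N$.** Let $\tau>0$. Then
$$-rG-\chi'\approx-\rho P+p\chi\approx(e^{-\lambda s}v)'.$$
By (6), the right side of (12) is therefore $\approx A_{NN}Z_N'$. Since $\tilde D=A_{NN}+\mathcal O(e^{-\nu s})$, the function $\xi=\zeta_N'-Z_N'$ satisfies $\delta\xi'+\tilde D\xi\approx0$. For small $\nu>0$, the function $\Xi=e^{2(\lambda+\nu)s}\|\xi\|^2$ then satisfies $\delta\Xi'\le-c\Xi+C$ for large $s$. Hence $\Xi$ is bounded, which proves (i).

**Step 3: differences of trajectories.** Take two trajectories $z,\tilde z$ with initial data in a fixed ball. In this step $\zeta,G,w,P,X$ denote the differences of the corresponding quantities, so that $\chi=0$. Equation (3) is linear and still holds. Put $U=\|G\|+\|\zeta_R\|$.

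By Theorem 3.1,
$$G=\big(A+\mathcal O(e^{-\nu s})\big)\zeta+J(\zeta+\theta\zeta').$$
For large $s$ this gives $\|\zeta\|+\|\zeta_R'\|\le CU$, and hence (14). Since $\tilde z'$ is bounded and $\nabla^2F$ is Lipschitz,
$$G_N'=\Big((H+\epsilon I)\zeta'+\big(H-\nabla^2F(\tilde z)\big)\tilde z'+\epsilon'\zeta\Big)_N=(H_{NN}+\epsilon I)\zeta_N'+\mathcal O(U).$$
Also $H_{NN}+\epsilon I=A_{NN}+\mathcal O(e^{-\nu s})$. So Lemma 3.1 applies with $B=\frac12\langle A_{NN}^{-1}G_N,G_N\rangle$. Step 1 now shows that the differences satisfy (15), with constants and a starting time that depend only on the ball.

**Step 4: the exceptional set.** Fix a time $s_1$ so large that Lemma B.1 applies to these differences and its constant satisfies $C_1e^{-\nu s_1}<1$. Use $(\zeta_R,P,w_N)$ at time $s_1$ as coordinates on the set of trajectories. By Proposition A.1, this change of coordinates preserves null sets.

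Let $\tilde\varphi$ be the restriction of $\varphi\circ e^{-Ms_1}$ to $\mathcal V$. It is nonzero because $\mathcal V$ is $M$-invariant. Choose a unit vector $X_0\in\mathcal V$ with $\tilde\varphi(X_0)=\|\tilde\varphi\|$.

Consider two trajectories from the ball whose slow variables at $s_1$ differ by $\ell X_0$, with $\ell\neq0$, and whose remaining coordinates agree. For their difference, $h(s_1)=0$. When $\tau=0$, this uses $G_N=P_N-w_N=0$. By Lemma B.1, the difference $\Delta\in\mathcal V$ of their limits $X_\infty$ satisfies
$$\|e^{Ms_1}\Delta-\ell X_0\|<|\ell|.$$
Hence $\varphi(\Delta)=\tilde\varphi(e^{Ms_1}\Delta)\ne0$.

Thus each line in the direction $X_0$ contains at most one trajectory from the ball with $\varphi(X_\infty)=0$. These trajectories form a Borel set, because $X_\infty$ is a pointwise limit of continuous functions of the data. By Fubini's theorem the set is null. A countable union of balls gives (ii). ∎

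## 4 The Oscillation Threshold

### 4.1 Rays and Spirals

**Theorem 4.1.** *Assume (H₀), (H₁) and $A\succ0$.*

**(i) (Ray)** *If $\tau>\theta$ or $p^*<1/\theta$, then every trajectory satisfies*
$$t^{\lambda_0}(z(t)-z^*)=\xi+\mathcal O(t^{-\nu})$$
*for some vector $\xi$. Almost every trajectory has $\xi\neq0$ and is non-oscillatory.*

**(ii) (Spiral)** *If $\tau\le\theta$ and $p^*\ge1/\theta$, then every trajectory satisfies*
$$t^{1/\theta}(z(t)-z^*)=\xi+\sum_ja_j\big(\phi_j\sin(\omega_j\log t+\vartheta_j),\ \psi_j\cos(\omega_j\log t+\vartheta_j)\big)+\mathcal O(t^{-\nu}),\tag{16}$$
*where $\xi=0$ if both inequalities are strict. Almost every trajectory has $a_j>0$ for all $j$ and is oscillatory.*

**(iii) (Exact Rate of the Gap)** *If $\lambda_0\ne1/\theta$, then for almost every trajectory*
$$\lim_{t\to+\infty}t^{2\lambda}\big(\mathcal L(x(t),y^*)-\mathcal L(x^*,y(t))\big)\in(0,+\infty).$$
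*If moreover $\tau>0$, the gap along almost every trajectory is eventually strictly decreasing.*

*Proof.* (i) Here $\lambda=\lambda_0<q$. The number $-\lambda$ is not an eigenvalue of $T-q$, and $M$ is diagonal in $(P,\chi)$. So $M=-\lambda I$ on $\operatorname{Ran}\Pi$. Hence $Z=e^{-\lambda s}\xi$, and (13) gives
$$\big(A+(1-\theta\lambda)J\big)\xi=v.$$
It suffices to show that $v\ne0$. If $p^*<\rho$, then $v=-\epsilon_0z^*\ne0$ for every trajectory. If $\rho\le p^*$, then for each $P$ the space $\mathcal V$ contains an eigenvector of the form $(u,P,0)$. Theorem 3.2(ii), applied to one coordinate of $v$, gives $v\neq0$ almost everywhere.

(ii) Here $\lambda=q$. By (13), $W=e^{qs}Z$ solves $\theta JW'+AW=v$. So $W=\xi+Q$, with $\xi=A^{-1}v$ and $Q$ as in (7). If $\lambda_0>q$, then $v=0$. This proves (16).

The number $a_j\sin\vartheta_j$ is a linear functional of $X_\infty$. The space $\mathcal V$ contains $\mathcal R\times\{0\}$, and by (6) these vectors produce all the functions (7). So this functional is nonzero on $\mathcal V$, and Theorem 3.2(ii) gives $a_j>0$ almost everywhere.

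Suppose that $a_1>0$ and that $\zeta/\|\zeta\|$ converges. Since $W$ is bounded, its component orthogonal to the limit direction tends to zero. That component is a trigonometric polynomial, so it vanishes identically, and $W$ stays on a line. But $(\langle A_f\phi_1,W_x\rangle,\langle A_g\psi_1,W_y\rangle)$ describes a circle of radius $a_1$. This is a contradiction.

(iii) We have $\frac12\langle AZ,Z\rangle=c_*e^{-2\lambda s}$, where $c_*=\frac12\langle A\xi,\xi\rangle$ in case (i) and $c_*=\frac12\sum_ja_j^2$ in case (ii). Almost everywhere $c_*>0$. Theorem 3.2(i) gives $e^{2\lambda s}\Phi(\zeta)\to c_*$. If $\tau>0$, it also gives
$$e^{2\lambda s}\langle\nabla\Phi(\zeta),\zeta'\rangle\to-2\lambda c_*<0 .$$
Theorem 4.1 is proved. ∎

**Remark 4.1 (The Gap Does Not Detect the Oscillation).** Let $0<\tau<\theta$ and $p^*>1/\theta$. Expansion (16) can then be differentiated in $s$. So, for almost every trajectory, the coordinate $\langle A_f\phi_j,x-x^*\rangle$ changes sign $\frac{\omega_j}{\pi}\log t+\mathcal O(1)$ times between a large fixed time and $t$. The gap is nevertheless eventually decreasing. A smooth plot of the gap is thus no evidence that the trajectory has stopped oscillating.

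**Remark 4.2 (The Cost of Suppression).** The frequencies $\omega_j$ do not depend on $\alpha,\beta,\gamma,\epsilon$. The generic rate in case (i) is strictly slower than the rate $t^{-1/\theta}$ in case (ii). If $\beta$ and $\gamma$ are constant and $\epsilon=0$, then $\tau=0$, and almost every trajectory spirals however large $\gamma$ is.

**Remark 4.3 (Equality Constraints).** The phenomenon requires curvature in both variables. Suppose that $g$ is affine and (H₀) holds. Then $T^2=0$, so $e^{\lambda s}Z$ is a polynomial in $s$. It is nonzero almost everywhere: for $\lambda<q$ use the proof of (i), which does not need $A\succ0$, and for $\lambda=q$ apply Theorem 3.2(ii) to a coordinate of $u_\infty$. Hence, for linearly constrained minimization, almost every trajectory is non-oscillatory for every $\tau$.

### 4.2 Particular Cases

We apply Theorem 4.1 to the two families in [14, Section 3.3], assuming $A\succ0$. The letters $\alpha,\beta,\gamma$ without an argument now denote constants, and $b=\beta+2$.

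**Case 1:** $\alpha(t)=\alpha/t$, $\beta(t)=t^\beta$, $\gamma(t)=\gamma t^{\beta+1}$ and $1/\theta=(\alpha-\beta-3)(1-b\gamma)$, with $\alpha>2\beta+5$.

Here $\tau=\gamma$, so the damping is above the threshold exactly when
$$\gamma(1-b\gamma)(\alpha-\beta-3)>1.$$
Since $\gamma(1-b\gamma)\le1/(4b)$, no admissible $\gamma$ achieves this if $\alpha\le5\beta+11$.

The experiments in [14] use $\alpha=19$, $\beta=1$ and $\gamma\in\{2/15,3/20,1/6\}$, which are all above the threshold. In the $\ell_2$-regularized example there, $\rho=6$, $q=15/2$ and $p=8$. For almost every trajectory the gap is thus asymptotic to a positive multiple of $t^{-12}$. The general convex bound in [14] is $\mathcal O(t^{-3})$.

**Case 2:** $\beta(t)=t^\beta$, $\gamma(t)=\frac\gamma t+\frac\gamma2t^{\beta+1}$, $\theta=\frac\gamma{2-b\gamma}$ and $p=\beta+3$, with $0<\gamma\le1/b$ and $t\alpha(t)$ bounded.

Here $\tau=\gamma/2<\theta$, so the damping is always below the threshold. Moreover $p\ge1/\theta$ exactly when $\gamma\ge2/(2\beta+5)$. Consequently, almost every trajectory is oscillatory whenever
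$$\frac2{2\beta+5}\le\gamma\le\frac1{\beta+2}.$$
If $z^*=0$, this holds for every admissible $\gamma$. The estimates that [14] gives for this family therefore do not imply the absence of oscillations.

## 5 Oscillation Control Below the Threshold

### 5.1 Exponential Attenuation

Below the threshold, the damping changes neither the frequencies nor the rate. We now show that it has a strong effect on the amplitudes. In this section
$$\alpha(t)=\frac\alpha t,\qquad\beta(t)=t^\beta,\qquad\gamma(t)=\gamma t^{\beta+1},\qquad\epsilon=0,\qquad b=\beta+2>0.$$

**Theorem 5.1.** *Let $f,g$ be quadratic with $A\succeq\mu I$, and let $0<\gamma<\theta$. Define*
$$\kappa_0=\frac1b\arctan\frac1{\theta\|K\|\,t_0\gamma(t_0)},\qquad\mathcal E_0=\Phi(\zeta(t_0))+\Big\|G(t_0)+\frac{\dot z(t_0)}{\gamma(t_0)}\Big\|^2 .$$
*For every $\kappa\in(0,\kappa_0)$ and every trajectory, the amplitudes in (16) satisfy*
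$$\sum_ja_j^2\,e^{2\kappa\omega_j}\le C\,\mathcal E_0.\tag{17}$$
*The constant $C$ depends only on $\kappa,\mu,\|K\|,\alpha,\beta,\gamma,\theta,t_0$. In particular, it is independent of $n$, $m$, $\|A\|$ and the small singular values of $K$.*

*Proof.* We continue the trajectory to complex times, bound it there by an energy estimate, and then use a classical Paley–Wiener contour shift.

**Step 1: complex time.** Here $r=\rho$ and $k$ are constant, and $\delta'=-b\delta$. Put
$$W=t^q\zeta,\qquad Y=t^q\big(P-(\rho-k)\delta\zeta\big),\qquad c_1=\rho-k+q,\qquad c_2=(\rho-k)(b-\rho).$$
Equations (4) and (5) become
$$(\delta I+\theta J)W'+AW=Y+c_1\delta W,\qquad Y'=-(\rho-q)Y+c_2\delta W.$$
Let $u=1/\delta=\gamma e^{bs}$, $u_0=t_0\gamma(t_0)$ and $\eta=(\rho-q)/b>0$. Then
$$b(I+\theta uJ)\frac{dW}{du}+AW=Y+\frac{c_1}uW,\qquad\frac d{du}(u^\eta Y)=\frac{c_2}bu^{\eta-2}W.\tag{18}$$
The matrix $I+\theta uJ$ is singular only for imaginary $u$. So the solution of this linear system extends holomorphically to $\operatorname{Re}u>0$.

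**Step 2: an energy estimate on rays.** Fix $\varphi_1\in(b\kappa,b\kappa_0)$, and consider a ray $u=u_0+\ell e^{i\varphi}$, $\ell\ge0$, with $|\varphi|\le\varphi_1$. On it, $|u|$ is comparable to $1+\ell$. For complex $\xi$, the number $\langle J\xi,\xi\rangle$ is imaginary, and $\|J\|=\|K\|$. Hence
$$\operatorname{Re}\big\langle e^{-i\varphi}(I+\theta uJ)\xi,\xi\big\rangle\ge\big(\cos\varphi-\theta u_0\|K\||\sin\varphi|\big)\|\xi\|^2\ge c\|\xi\|^2.\tag{19}$$
Define
$$\mathcal H=\frac12\langle AW,W\rangle-\operatorname{Re}\langle Y,W\rangle+\frac2\mu\|Y\|^2\ \ge\ \frac14\langle AW,W\rangle+\frac1\mu\|Y\|^2,$$
and let $\mathcal H^*(\ell)=\max_{[0,\ell]}\mathcal H$. Note that $\mathcal H(0)\le C\mathcal E_0$.

Take the real inner product of the first equation in (18) with $\partial_\ell W$. By (19) and Young's inequality,
$$\partial_\ell\mathcal H\le\frac{C\|W\|^2}{(1+\ell)^2}+C\|\partial_\ell Y\|\big(\|W\|+\|Y\|\big).$$
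Let $\eta_1=\min\{\eta,1/2\}$. Integrating the second equation in (18) gives $\|Y\|\le C(1+\ell)^{-\eta_1}\sqrt{\mathcal H^*}$. The same equation then gives $\|\partial_\ell Y\|\le C(1+\ell)^{-1-\eta_1}\sqrt{\mathcal H^*}$. Therefore
$$\partial_\ell\mathcal H\le C(1+\ell)^{-1-\eta_1}\mathcal H^*.$$
By Gronwall's inequality, $\|A^{1/2}W\|^2\le C\mathcal E_0$ in the whole sector $|\arg(u-u_0)|\le\varphi_1$.

**Step 3: the contour shift.** Since $b\kappa<\varphi_1$, this sector contains the image of a half-strip $\{\operatorname{Re}s\ge s_1,\ |\operatorname{Im}s|\le\kappa\}$. By (16), for each frequency $\omega$ the limit
$$\widehat W(\omega)=\lim_{s_2\to+\infty}\frac1{s_2}\int_{s_1}^{s_2}e^{-i\omega s}A^{1/2}W(s)\,ds$$
exists, and $\|\widehat W(\omega)\|^2=\frac12\sum_{j:\,\omega_j=\omega}a_j^2$.

By Cauchy's theorem, the same mean formed with $W(s-i\kappa)$ equals $e^{\kappa\omega}\widehat W(\omega)$. Bessel's inequality for mean values on the line $\operatorname{Im}s=-\kappa$ now gives
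$$\sum_\omega e^{2\kappa\omega}\|\widehat W(\omega)\|^2\le C\mathcal E_0,$$
where the sum runs over the distinct frequencies. This is (17). ∎

### 5.2 Exactly Solvable Examples

Let $n=m=1$, $K=1$, $f(x)=\theta\omega x^2/2$ and $g(y)=\theta\omega y^2/2$. The only frequency is $\omega$. Identify $z$ with $x+iy$. Then $J$ is multiplication by $-i$, and
$$G=-i\theta\big(z'+(q+i\omega)z\big).$$

**Example 5.1 (Sharpness of $\kappa_0$).** Take $\alpha=1/\gamma-\beta-1$. Then $k=\rho$, and (5) reads $P'=-\rho P$. Solving $P=0$ gives the trajectory
$$z(t)=\big(1-i\theta\gamma t^b\big)^{-(q+i\omega)/b}.\tag{20}$$
Its modulus is
$$|z(t)|=|1-i\theta\gamma t^b|^{-q/b}\exp\Big(-\frac\omega b\arctan(\theta\gamma t^b)\Big).$$
For $\gamma<\theta$ it follows that
$$\frac{a_1^2}{\mathcal E_0}=2\lim_{t\to+\infty}\frac{t^{2q}|z(t)|^2}{|z(t_0)|^2}=Ce^{-2\kappa_0\omega},$$
with $C>0$ independent of $\omega$. Letting $\omega\to+\infty$ shows that, for this $\alpha$, (17) fails for every $\kappa>\kappa_0$.

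The values $\alpha=7$, $\beta=0$, $\gamma=1/8$, $\theta=1/3$ belong to this family and are admissible in Case 1 of [14]. They give the explicit spiral
$$x(t)+iy(t)=(1-it^2/24)^{-(3+i\omega)/2}.$$
Formula (20) is also a trajectory when $\gamma>\theta$. Thus the spiral survives above the threshold, where generic trajectories hide it behind a slower term. In particular, "almost every" cannot be dropped from Theorem 4.1(i).

**Example 5.2 (No Hessian-Driven Damping).** Keep $\alpha=7$, $\beta=0$, $\theta=1/3$ and $t_0=1$, but set $\gamma=0$. The system is now (MPDD). In the variable $it^2/6$ it is Kummer's equation, with the solution
$$z(t)={}_1F_1\Big(\frac{3+i\omega}2;\,4;\,\frac{it^2}6\Big),\qquad z(0)=1,\quad\dot z(0)=0.$$
Closed forms of this kind were used for unconstrained problems in [2].

For $\omega\ge3$, the energy $\mathcal H=|\dot z|^2+\frac\omega3|z|^2$ satisfies $\dot{\mathcal H}\le2|z||\dot z|\le\mathcal H$. Hence $|z(1)|\le C$ and $|\dot z(1)|\le C\sqrt\omega$. The large-argument expansion of ${}_1F_1$ [11, (13.7.2)] gives
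$$\lim_{t\to+\infty}t^3|z(t)|=\frac{6^{5/2}e^{-\pi\omega/4}}{\big|\Gamma\big(\frac{5-i\omega}2\big)\big|}.$$
By Stirling's formula, this is asymptotic to a positive multiple of $\omega^{-2}$ as $\omega\to+\infty$. Without Hessian-driven damping the amplitude is therefore only algebraically small, and no bound of the form (17) holds with $\kappa>0$.

## 6 Conclusion

Under (H₀) and (H₁), with positive definite Hessians at the saddle point, the oscillations of (2) behave as follows.

(i) Generic trajectories stop oscillating exactly when $\tau>\theta$ or $p^*<1/\theta$. In either case they converge more slowly than $t^{-1/\theta}$.

(ii) Otherwise they oscillate in $\log t$ with the frequencies $1/(\theta\sigma_j)$, which depend only on the problem and on the extrapolation.

(iii) For quadratic problems with power-law coefficients, $\epsilon=0$ and $\gamma<\theta$, Hessian-driven damping attenuates high frequencies exponentially, with the sharp exponent $\kappa_0$.

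Our analysis does not cover problems with several saddle points, and we have not extended Theorem 5.1 beyond quadratic $f$ and $g$.

## Appendix A Existence and Uniqueness of Trajectories

**Proposition A.1.** *For all initial data, (2) has a unique global $\mathcal C^2$ solution. For each $t_1\ge t_0$, the map from the initial data to $(\zeta_R,P,w_N)(t_1)$ is a locally bi-Lipschitz homeomorphism onto $\mathcal R\times\mathbb R^{n+m}\times\mathcal N$.*

*Proof.* As in [14, Appendix A], expand $\dot G$ to obtain
$$(I+\theta t\gamma J)\ddot z=-\alpha\dot z-\beta G-\gamma\big(\nabla^2F(z)\dot z+\dot\epsilon z+\epsilon\dot z+(1+\theta)J\dot z\big).$$
The matrix on the left is invertible because $J$ is skew. The right side is locally Lipschitz in $(z,\dot z)$ and has linear growth, locally uniformly in $t$. So solutions are unique and global, and the flow maps are locally bi-Lipschitz homeomorphisms.

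At a fixed time, $(\zeta_R,P,w_N)$ is a Lipschitz function of $(z,\dot z)$. Conversely, $\zeta_R$ and $G_N=P_N-w_N$ determine $\zeta_N$ in a Lipschitz way, by strong convexity along $\mathcal N$. Then
$$(\delta I+\theta J)\zeta'=P-\nabla\Phi(\zeta)-J\zeta-\epsilon z$$
determines the velocity. ∎

## Appendix B An Auxiliary Result

The following is a variant of classical asymptotic integration [6, Chapters 3 and 13], with constants that are uniform in the initial time.

**Lemma B.1.** *Let $M$ be a real matrix, $-\lambda$ the largest real part of its eigenvalues, and $\Pi$ the spectral projection for the eigenvalues with that real part. Given $C_0,\nu>0$, there are $C_1,\nu_1,s_*>0$ with the following property. Suppose that $s_1\ge s_*$, that $X$ and $h^2$ are $\mathcal C^1$ with $h\geq0$, and that (15) holds on $[s_1,+\infty)$. Then $X_\infty=\lim e^{-Ms}\Pi X(s)$ exists, and*
$$\|X(s)-e^{Ms}X_\infty\|+h(s)=\mathcal O(e^{-(\lambda+\nu_1)s}),$$
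$$\|e^{Ms_1}X_\infty-\Pi X(s_1)\|\le C_1\big(h(s_1)+e^{-\nu s_1}\|X(s_1)\|\big).$$

*Proof.* Multiplying $X$ and $h$ by $e^{\lambda s}$, we may assume that $\lambda=0$. Choose $\sigma>0$ such that $3\sigma\le\min\{\nu,1\}$ and all eigenvalues off the imaginary axis have real part less than $-2\sigma$. Choose an inner product with $\langle MX,X\rangle_*\le\frac\sigma2\|X\|_*^2$.

For a large constant $\Lambda$, and then a large $s_*$, (15) and Young's inequality give
$$(\|X\|_*^2+\Lambda h^2)'\le2\sigma\|X\|_*^2 .$$
Hence $\|X(s)\|\le C\big(\|X(s_1)\|+h(s_1)\big)e^{\sigma(s-s_1)}$.

Put $d_1=h(s_1)+e^{-\nu s_1}\|X(s_1)\|$ and $R=X'-MX$. Insert the last bound into the second inequality of (15), and then into the first. This gives
$$h(s)+\|R(s)\|\le Cd_1e^{-2\sigma(s-s_1)}.$$
The norm of $e^{Ms}\Pi$ grows at most polynomially as $s\to\pm\infty$. So $X_\infty$ exists, and
$$\|\Pi X(s)-e^{Ms}X_\infty\|=\Big\|\int_s^{+\infty}e^{M(s-u)}\Pi R(u)\,du\Big\|\le Cd_1e^{-2\sigma(s-s_1)}.$$
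Taking $s=s_1$ gives the second estimate. Finally, variation of constants gives $(I-\Pi)X(s)=\mathcal O(e^{-2\sigma s})$. So the first estimate holds with $\nu_1=2\sigma$. ∎
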